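# Compact Graph-based Clustering under Differential Privacy: Optimal Trade-offs and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately $n$ public nodes can be partitioned into $k$ compact clusters when their distances are protected by weight-differential privacy. For $k$-median, $k$-means and $k$-center, we determine the optimal additive error at every approximation ratio, for fixed $k$ and $\epsilon$ and up to logarithmic factors. The $k$-center and minimum-diameter objectives have a sharp threshold: the error is $\Omega(\sqrt n)$ at every fixed ratio below $k$, and logarithmic at ratio $k$. For minimum diameter at ratio one, we reduce the generic error $\tilde O(n)$ to $\tilde O(n^{2/3})$. For fixed privacy parameters, we also show that any $k$-clustering method can be made private with a backward error of $O(\sqrt{n\log n})$ on each weight.

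## 1 Introduction

In many clustering tasks the objects are public, but their dissimilarities are computed from personal data. Web pages are compared through their visitors, and genes through patients. One person can then move every edge weight by a small amount. The desired output is a label for every node.

Pinot, Morvan, Yger, Gouy-Pailler and Atif (2018) initiated the study of clustering in this model. They cut an approximate Minimum Spanning Tree (MST) to recover clusters of arbitrary shape, and their analysis assumes well-separated, homogeneous clusters. This leaves two questions. What can be achieved without a separation assumption? And is grouping by connectivity merely a design choice, or does privacy force it?

We answer both for the classical objectives. A private algorithm can cheaply cut through a gap in the data. It cannot separate the two ends of a densely populated segment whose length is much less than $\sqrt n$. An optimal solution cuts such a segment into $k$ pieces, and we show that this factor $k$ is exactly the price of logarithmic error.

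**Contributions:** 1) We establish the following trade-offs between the approximation ratio $\rho$ and the optimal additive error (Th. 9). Errors are in units of the weight sensitivity, and logarithmic factors are omitted.

| Objective | Ratio | Optimal error |
|---|---|---|
| $k$-median | $\rho\ge1$ | $1+\sqrt{n/\rho}$ |
| $k$-means (root mean square) | $\rho\ge1$ | $1+\sqrt n/\rho$ |
| $k$-center | $\rho\ge1$ | $1+(k-\rho)_+\sqrt n$ |
| Diameter | $\rho\ge2$, or any $\rho\ge 1$ if $k=2$ or $\delta$ is fixed | $1+(k-\rho)_+\sqrt n$ |

2) We use graph containers to minimize the diameter at ratio one with error $\tilde O(n^{2/3})$, even for polynomially small $\delta$ (Th. 6). 3) We give a private version of an arbitrary clustering method, with a guarantee on every weight (Th. 7).

One exponent remains open. For the diameter with $k\ge3$, $\rho<2$ and small $\delta$, our bounds are $\sqrt n$ and $n^{2/3}$.

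## 2 Preliminaries

### 2.1 Notations

Let $G=(V,E)$ be the complete graph on $n$ nodes and let $w:E\to[0,\infty)$, with $w(v,v)=0$. We call $w$ a *metric* if it satisfies the triangle inequality. Zero distances are allowed.

A clustering is a map $y:V\to[k]$, where $2\le k\le n$. Clusters may be empty. For $x\in\mathbb R^V$, write $\|x\|_p=(\frac1n\sum_v|x_v|^p)^{1/p}$ and $\|x\|_\infty=\max_v|x_v|$. The objectives are
$$\mathrm{cost}_p(w,y)=\min_{c\in V^k}\big\|(w(v,c_{y(v)}))_{v\in V}\big\|_p,\qquad \mathrm{diam}(w,y)=\max_{y(u)=y(v)}w(u,v),$$
where $1\le p\le\infty$. The cases $p=1,2,\infty$ are $k$-median, $k$-means and $k$-center.

We write $\mathrm{cost}$ for the objective under discussion and $\mathrm{OPT}$ for its minimum. For $c\in V^k$, let $d_c(v)=\min_iw(v,c_i)$. The minimum of $\mathrm{cost}_p$ is $\min_c\|d_c\|_p$.

Throughout, $0<\epsilon\le1$ and $0<\delta\le1/10$. The symbols $\tilde O,\tilde\Theta$ hide powers of $\log(n/\delta)$ and constants depending on $k,p,\epsilon$, but not on $\rho$.

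### 2.2 Differential privacy in graphs

**Definition 2.1** (Sealfon, 2016; Pinot et al., 2018). Two weight functions are neighbors, written $w\sim w'$, if $\|w-w'\|_\infty\le\mu$. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-private if
$$\mathbb P[\mathcal A(w)\in S]\le e^\epsilon\,\mathbb P[\mathcal A(w')\in S]+\delta$$
for all $w\sim w'$ and all sets $S$ of outputs.

We take $\mu=1$, since all errors scale with $\mu$. The sensitivity of a real function is its largest change between neighbors. Each objective above, and its optimum, has sensitivity at most one.

**Definition 2.2.** The optimal error $\alpha^*(\rho)$ is the infimum of the $\alpha\ge0$ for which some $(\epsilon,\delta)$-private algorithm achieves $\mathrm{cost}\le\rho\,\mathrm{OPT}+\alpha$ with probability at least $0.9$ on every metric.

We use the Laplace mechanism, the exponential mechanism and advanced composition in the following form.

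**Theorem 1** (see Dwork and Roth, 2014).

1. Among $N$ scores of sensitivity $s$, one can $\epsilon$-privately *select* one within $\frac{2s}\epsilon\ln(N/\beta)$ of the best, with probability at least $1-\beta$.
2. Consider $T$ adaptive steps. Each either *estimates* a quantity of sensitivity $O(1)$ or selects among at most $N$ such quantities. They can be run $(\epsilon,\delta)$-privately so that, with probability at least $1-\beta$, every error is $O(\epsilon^{-1}\sqrt{T\ln(1/\delta)}\,\ln(2TN/\beta))$.

**Lemma 1** (stable release, after Dwork and Lei, 2009). Let $s\ge1$ have sensitivity one. Suppose that $s(w)>1$ implies $f(w')=f(w)$ for all $w'\sim w$. Output $f(w)$ if
$$s(w)+\mathrm{Lap}(1/\epsilon)>1+\epsilon^{-1}\ln(1/\delta),$$
and a fixed default otherwise. This is $(\epsilon,\delta)$-private. It outputs $f(w)$ with probability at least $1-\beta$ when $s(w)\ge1+\epsilon^{-1}\ln\frac1{\beta\delta}$.

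*Proof.* If $f(w)=f(w')$, the two outputs are the same post-processing of a Laplace mechanism. Otherwise both scores equal one, so both tests fail with probability $1-\delta/2$. The last claim is the Laplace tail bound. ∎

Our algorithms have a bounded number of stages, which share the privacy budget equally. They are private on all weight functions, metric or not. In their analyses, $\eta$ is a public bound on all errors from Th. 1. We choose constants so that these bounds hold, and the stable releases succeed, with total probability at least $0.99$. We argue on that event. If a step is impossible, the algorithm returns a single cluster.

### 2.3 Differentially-private clustering

Most work on private clustering protects the presence of a point and releases centers, as in Gupta et al. (2010). It does not release the labels of $n$ nodes whose distances all change together.

Sealfon (2016) introduced private weights with an $\ell_1$ neighboring relation. In that model, Deng et al. (2025) and Imola, Pagh and Retschmeier (2026) study hierarchical clustering. For the $\ell_\infty$ relation used here, the optimal MST error is $\tilde\Theta(n^2)$ under pure privacy (Hladík and Tětek, 2025) and $\tilde\Theta(n^{3/2})$ under approximate privacy (Pagh et al., 2025).

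We know of no earlier trade-off for our objectives in this model. Perturbing all weights gives error $\tilde O(n)$, as does the exponential mechanism over all clusterings. For an arbitrary $k$-clustering method, the inverse sensitivity mechanism (Asi and Duchi, 2020) gives backward error $O(n\log k/\epsilon)$.

We do not use the privacy theorem of Pinot et al. (2018). Their Weight-Release step scales its noise to $\mu$, whereas the vector of tree weights has $\ell_1$ sensitivity $(n-1)\mu$.

## 3 Differentially-private compact clustering

We present 1) a deterministic framework of stable clustering rules, 2) a private algorithm at ratio $k$, 3) algorithms for the other ratios, and 4) the lower bounds and the resulting trade-off.

### 3.1 Theoretical framework for stable clustering rules

**Definition 3.1** (Stable rule). A stable rule $\pi$ gives each $w$ a clustering $y_\pi(w)$ and a margin $m_\pi(w)\in[0,\infty]$. Whenever $m_\pi(w)>2$ and $w'\sim w$, it satisfies
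$$y_\pi(w')=y_\pi(w),\qquad m_\pi(w')\ge m_\pi(w)-2 .$$

We use two families. Ties are broken in a fixed order.

**Definition 3.2** (Merging rule). Fix centers $c\in V^k$ and a grouping $\sigma:[k]\to[k]$. A node $v$ with nearest center $c_i$ receives label $\sigma(i)$. Its margin is
$$\min_{j:\,\sigma(j)\ne\sigma(i)}w(v,c_j)-d_c(v).$$
The margin of the rule is the smallest margin of a node.

**Definition 3.3** (Cutting rule). Fix a binary tree with at most $k$ leaves. Each internal vertex carries a pivot $x\in V$ and an integer $r$, and the root holds $V$. A vertex holding $S$, with $1\le r<|S|$, sorts $S$ by $w(x,\cdot)$. It sends the first $r$ nodes to its left child and the rest to its right child. Its gap is the difference between the $(r+1)$-th and $r$-th values. The leaves are the clusters, and the margin is the smallest gap.

Both kinds of rule are stable, because a difference of two weights changes by at most two. Each family has at most $(2n)^{2k}$ members. Each contains the single-cluster rule, whose margin is infinite.

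**Theorem 2.** Let $w$ be a metric and $g>0$. Some merging rule has margin at least $g$ and $k$-center cost at most $k\,\mathrm{OPT}+kg$. The same holds for cutting rules and the diameter.

*Proof.* For $k$-center, take optimal centers $c$. Form a bipartite graph between $V$ and $[k]$, joining $v$ to $i$ when $w(v,c_i)\le\mathrm{OPT}+g$. Group the centers by connected component. Every node is joined to its nearest center, and is farther than $\mathrm{OPT}+g$ from the centers of other components. Hence the margin is at least $g$.

A simple path in this bipartite graph has at most $2k$ edges. A spanning tree of a component therefore has a vertex within $k$ edges of all the others. This vertex represents a point of $V$. Using it as the center gives radius at most $k(\mathrm{OPT}+g)$.

For the diameter, fix an optimal clustering. We build a cutting rule in which every set is a union of optimal clusters. Suppose such a set $S$ has diameter $D>k\,\mathrm{OPT}+kg$, and let $x$ be an endpoint of that diameter.

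On each optimal cluster in $S$, the values of $w(x,\cdot)$ span an interval of length at most $\mathrm{OPT}$. These intervals lie in $[0,D]$, and their union contains $0$ and $D$. They leave at most $k-1$ gaps, of total length greater than $kg$. Cut in a gap longer than $g$. No optimal cluster is split, so the process ends with at most $k$ leaves. ∎

### 3.2 Private clustering at ratio $k$

Let $\Pi$ be the family corresponding to the objective. Define
$$\tau_w(g)=\min\{\mathrm{cost}(w,y_\pi(w)):\pi\in\Pi,\ m_\pi(w)\ge g\},\qquad F(w)=\sup_{g>0}\big(\tau_w(g)-kg\big).$$
The value $\tau_w(g)$ can jump between neighbors. However, stability gives $\tau_{w'}(g)\le\tau_w(g+2)+1$ for all $g>0$, so $F$ has sensitivity at most $2k+1$. On metrics, Th. 2 gives $F\le k\,\mathrm{OPT}$.

**Algorithm 1.** Let $\gamma=C\epsilon^{-1}\ln(|\Pi|/\delta)$, where $C$ is a large constant.

1. Use the Laplace mechanism, shifted upwards, to release $\hat F\in[F,F+O(k/\epsilon)]$. Set $\theta=\hat F+(2k+1)\gamma$.
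2. Select $\pi\in\Pi$ approximately maximizing
$$s_\pi(w)=\max\Big\{1,\ \min\big\{m_\pi(w)/2,\ \theta-\mathrm{cost}(w,y_\pi(w))\big\}\Big\}.$$
3. Release $y_\pi(w)$ by Lemma 1, with score $s_\pi$.

**Theorem 3.** For $k$-center and for the diameter, Algorithm 1 is $(\epsilon,\delta)$-private and runs in time $n^{O(k)}$. On every metric, with probability at least $0.99$,
$$\mathrm{cost}\le k\,\mathrm{OPT}+O\!\left(\frac{k^2\ln n+k\ln(1/\delta)}{\epsilon}\right).$$

*Proof.* If $s_\pi(w)>1$, the margin exceeds two. Every neighbor $w'$ then has the same clustering, and $s_\pi(w')\ge s_\pi(w)-1$. This inequality is trivial if $s_\pi(w)=1$. Thus $s_\pi$ has sensitivity one and meets the condition of Lemma 1. Privacy follows by composition.

By the definition of $F$, some rule has margin at least $2\gamma$ and cost at most $F+2k\gamma\le\theta-\gamma$. Its score is at least $\gamma$. The selected rule therefore has score at least $\gamma/2>1$. Its clustering is released and has cost at most $\theta\le k\,\mathrm{OPT}+O(k\gamma)$.

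Enumerating $\Pi$ computes all the scores and the step function $\tau_w$. ∎

### 3.3 Private center-based clustering at other ratios

The first part of the next theorem is a direct use of composition. The second pays only for unstable labels, an idea used for private prediction by Bassily, Thakkar and Thakurta (2018).

**Theorem 4.** There are $(\epsilon,\delta)$-private algorithms, running in time $n^{O(k)}$, that achieve the following on metrics with probability at least $0.99$.

1. For $1\le p\le\infty$: $\mathrm{cost}_p\le\mathrm{OPT}+\tilde O(\sqrt n)$.
2. For $p<\infty$ and $\rho\ge2k+1$: $\mathrm{cost}_p\le\rho\,\mathrm{OPT}+\tilde O(1+\sqrt{n/\rho^p})$.

*Proof.* For part 1, select $c\in V^k$ minimizing $\|d_c\|_p$. Then select a nearest center for each of the $n$ nodes, and apply Th. 1.

For part 2, set $R=(\rho-1)/(2k)\ge1$ and $T=\lceil n/R^p\rceil$. Let $r(c)$ be the $T$-th largest entry of $d_c$. It has sensitivity one, and
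$$r(c)\le(n/T)^{1/p}\|d_c\|_p\le R\|d_c\|_p .$$
Take $\eta=\tilde O(\sqrt T)$ large enough for Th. 1 and Lemma 1 in the following stages.

1. Select $c$ minimizing $\|d_c\|_p+2k\,r(c)$. The minimum is at most $\rho\,\mathrm{OPT}$. Write $r=r(c)$.
2. Estimate $r$ by $\hat r$, and estimate the distances between centers. Link two centers if their estimated distance is at most $2\hat r+5\eta$. The components define a merging rule. If there is only one component, output a single cluster.
3. Repeat $T$ times: select an unlabeled node of smallest margin, select its nearest center, and label it with that center's group.
4. Release the remaining labels of the merging rule by Lemma 1. Use the score $\max\{1,m/2\}$, where $m$ is the smallest margin of a remaining node.

A node's margin is the difference between its two smallest distances to groups, so it has sensitivity at most two. All stages are therefore private.

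Centers in different groups are more than $2r+2\eta$ apart. Hence every node with $d_c(v)\le r$ has margin greater than $2\eta$. Fewer than $T$ nodes have $d_c(v)>r$, so some node selected in stage 3 has margin greater than $2\eta$. All remaining nodes then have margin greater than $\eta$, and stage 4 succeeds.

Linked centers are at most $2r+8\eta$ apart. Fix one center in each group. Every node is within $d_c(v)+\eta+k(2r+8\eta)$ of the fixed center of its cluster. The cost is at most
$$\|d_c\|_p+2kr+O(k\eta)\le\rho\,\mathrm{OPT}+O(k\eta).\qquad∎$$

### 3.4 Private minimum-diameter clustering

Two classical algorithms tolerate noise: farthest-first traversal (Gonzalez, 1985) and the coloring of a maximum spanning tree (Asano et al., 1988).

**Theorem 5.** An $(\epsilon,\delta)$-private polynomial-time algorithm achieves $\mathrm{diam}\le2\,\mathrm{OPT}+\tilde O(\sqrt n)$ on metrics, with probability at least $0.99$. For $k=2$, the factor $2$ can be replaced by $1$.

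*Proof.* Start from any node $c_1$. For $i=1,\dots,k$, estimate all distances from $c_i$. Let $c_{i+1}$ maximize the estimated distance to $\{c_1,\dots,c_i\}$, and let $\hat r$ be the last of these maxima. This takes $nk$ estimates, so $\eta=\tilde O(\sqrt n)$.

Two of $c_1,\dots,c_{k+1}$ share an optimal cluster, whence $\hat r\le\mathrm{OPT}+\eta$. Assign each node to its estimated nearest center among $c_1,\dots,c_k$. The diameter is at most $2(\hat r+\eta)\le2\,\mathrm{OPT}+4\eta$.

For $k=2$, build a spanning tree by selecting, $n-1$ times, a heaviest edge between different components. Output a proper two-coloring of this tree.

Consider the forest just before the first selected edge of weight at most $\mathrm{OPT}$, or the whole tree if there is none. Every edge heavier than $\mathrm{OPT}+\eta$ lies within one of its components. An optimal clustering separates the endpoints of every forest edge. On each component, our coloring thus agrees with it up to exchanging the colors. So we separate the endpoints of every edge heavier than $\mathrm{OPT}+\eta$. ∎

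For $k\ge3$ and ratios below two, the problem contains graph coloring, and any of the $\binom n2$ weights can matter. We first select the labels of about $n^{2/3}$ nodes. These are chosen so that only about $n^{4/3}$ constraints remain to be learned. Both stages then incur error about $n^{2/3}$.

**Theorem 6.** There is an $(\epsilon,\delta)$-private algorithm that, on every weight function, achieves with probability at least $0.99$
$$\mathrm{diam}\le\mathrm{OPT}+O\big(\epsilon^{-1}(nk)^{2/3}\ln n\,\sqrt{\ln(1/\delta)}\big).$$

*Proof.* See supplementary material. ∎

This algorithm takes exponential time. A polynomial-time version would decide three-colorability, since scaling the weights removes the additive error.

The next result applies to any clustering method, including one without an objective function. It is an existence theorem, and its dependence on $1/\delta$ is polynomial.

**Theorem 7.** Let $f$ map the weight functions of a graph with $m$ edges to a set of $N\ge2$ outputs, and let $0<\kappa\le1$. There is a mechanism with the following properties.

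1. Its output laws on any two neighbors have Kullback–Leibler divergence at most $\kappa$.
2. On each $w$, with probability at least $0.99$, it outputs $f(\tilde w)$ for some $\tilde w$ with
$$\|\tilde w-w\|_\infty=O\big(\sqrt{\ln N\,\ln(2m)/\kappa}\big).$$

For $\kappa=\epsilon\delta$, it is $(\epsilon,\delta)$-private.

*Proof.* See supplementary material. ∎

If $f$ returns a minimum-diameter clustering, then $\mathrm{diam}(w,f(\tilde w))\le\mathrm{OPT}+2\|\tilde w-w\|_\infty$. Taking $N=k^n$ gives
$$\alpha^*(1)=O\big(\sqrt{n\ln k\,\ln n/(\epsilon\delta)}\big).\tag{1}$$

### 3.5 Differential privacy trade-off of clustering

**Theorem 8.** The following bounds hold even for points on a line.

1. For $k$-center and the diameter, if $1\le\rho<k$, then
$$\alpha^*(\rho)\ge\tfrac1{16}(1-\rho/k)\sqrt{n/k}-1.$$
2. For $\mathrm{cost}_p$ with $p<\infty$, there is $c_{k,p}>0$ such that $\alpha^*(\rho)\ge c_{k,p}\sqrt{n/\rho^p}-1$ for all $\rho\ge1$.

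*Proof.* See supplementary material. ∎

Dasgupta and Long (2005) observed that single linkage can lose a factor $k$. Part 1 extends this loss to every private algorithm with error $o(\sqrt n)$.

**Theorem 9** (Main theorem). Fix $k$, $p$ and $\epsilon$. The following hold uniformly in $n$, $\delta$ and $\rho\ge1$.

1. For $\mathrm{cost}_p$ with $p<\infty$: $\;1+\alpha^*(\rho)=\tilde\Theta\big(1+\sqrt{n/\rho^p}\big)$.
2. For $k$-center: $\;1+\alpha^*(\rho)=\tilde\Theta\big(1+(k-\rho)_+\sqrt n\big)$.
3. For the diameter, the formula in part 2 holds if $\rho\ge2$, or $k=2$, or $\delta$ is fixed. In the remaining case,
$$\Omega(\sqrt n)\le1+\alpha^*(\rho)\le\tilde O\big(\min\{n^{2/3},\sqrt{n/\delta}\}\big).$$

*Proof.* The lower bounds are Th. 8. The upper bound in part 1 is Th. 4, using its first algorithm when $\rho<2k+1$. For parts 2 and 3 with $\rho\ge k$, use Th. 3.

Now let $\rho<k$. Suppose an algorithm has ratio $\rho_0\le\min\{\rho,k-1\}$ and error $\alpha_0$. Run it and Algorithm 1, and privately select the cheaper clustering. Put $t=(k-\rho)/(k-\rho_0)$, so that $0\le t\le\min\{1,k-\rho\}$. The result has cost at most
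$$t(\rho_0\mathrm{OPT}+\alpha_0)+(1-t)k\,\mathrm{OPT}+\tilde O(1)\le\rho\,\mathrm{OPT}+(k-\rho)\alpha_0+\tilde O(1).$$
Th. 4, Th. 5 and (1) supply $\alpha_0=\tilde O(\sqrt n)$ in all the stated cases. The last upper bound follows from Th. 6 and (1). ∎

## 4 Conclusion

We determined the trade-off between multiplicative and additive error for $k$-median, $k$-means and $k$-center under weight-differential privacy. For radius and diameter, logarithmic error becomes possible exactly at ratio $k$. It is attained by cutting only through gaps in the data, which gives a worst-case justification for connectivity-based private clustering.

We have not optimized the dependence on $k$ and $\epsilon$. The main open question is whether Th. 7 holds with polylogarithmic dependence on $1/\delta$. This would close the remaining gap for the diameter.

# SUPPLEMENTARY MATERIAL

## 5 Proofs regarding clustering at ratio one

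### 5.1 Proof of Theorem 6

A *literal* is a pair $(v,i)\in V\times[k]$. There are $N=nk$ literals, and we identify a clustering with its $n$ literals. Define $c_w((u,i),(v,j))$ to be $w(u,v)$ if $i=j$, and $0$ otherwise. Then
$$\mathrm{diam}(w,y)=\max_{\ell,\ell'\in y}c_w(\ell,\ell').$$
Put $\Delta=\lceil N^{1/3}\rceil$. For a set $S$ of literals, let
$$U_w(S,a)=\{\ell:\ c_w(\ell,\ell')\le a\text{ for all }\ell'\in S\}.$$
The next lemma is a form of the container argument of Kleitman and Winston (1982).

**Lemma 2.** For every clustering $y$ and every $a$, there is $S\subseteq y$ with $|S|\le N/\Delta$ such that each $\ell\in y$ has fewer than $\Delta$ literals $\ell'\in U_w(S,a)$ with $c_w(\ell,\ell')>a$.

*Proof.* Start with $S=\emptyset$. While some $\ell\in y$ violates the condition, add it to $S$. Each addition removes at least $\Delta$ literals from $U_w(S,a)$. ∎

The algorithm makes one selection among at most $(N+1)^{N/\Delta}$ sets. It also makes $O(N\Delta)$ estimates and selections among at most $N$ options. By Th. 1, we may take
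$$\eta=O\big(\epsilon^{-1}N^{2/3}\ln N\sqrt{\ln(1/\delta)}\big).$$

**Stage 1: the optimum.** Release $D\in[\mathrm{OPT},\mathrm{OPT}+2\eta]$ and set $a=D+4\eta$.

**Stage 2: a few labels.** The candidates are the sets $S$ of at most $N/\Delta$ literals that are contained in some clustering. The *defect* of $S$ is the least integer $x\ge0$ for which some clustering $y\supseteq S$ satisfies both conditions:

- $\mathrm{diam}(w,y)\le D+x$;
- each $\ell\in y$ has fewer than $\Delta$ literals $\ell'\in U_w(S,a-x)$ with $c_w(\ell,\ell')>a+x$.

Both conditions hold for large $x$. If they hold for $(w,x)$ and $w'\sim w$, they hold for $(w',x+1)$. Indeed, $U_{w'}(S,a-x-1)\subseteq U_w(S,a-x)$, and $c_{w'}>a+x+1$ implies $c_w>a+x$. The defect thus has sensitivity one.

By Lemma 2 applied to an optimal clustering, some candidate has defect zero. Select $S$ with defect at most $\eta$, and let $y^*$ be a clustering witnessing this. Then $\mathrm{diam}(w,y^*)\le D+\eta$. Moreover, each $\ell\in y^*$ has fewer than $\Delta$ literals in $U_w(S,D+3\eta)$ at cost greater than $D+5\eta$. The witness $y^*$ is used only in the analysis.

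**Stage 3: the container.** For each literal $\ell$, estimate $\max_{\ell'\in S}c_w(\ell,\ell')$, taken to be zero if $S$ is empty. Let $U$ consist of the literals whose estimate is at most $D+2\eta$. Then
$$y^*\subseteq U\subseteq U_w(S,D+3\eta).$$

**Stage 4: the remaining constraints.** For each $\ell\in U$, repeat the following $\Delta$ times, or until $U$ is exhausted. Among the $\ell'\in U$ not yet selected for $\ell$, select one maximizing $c_w(\ell,\ell')$. Estimate this cost, and *flag* $(\ell,\ell')$ if the estimate exceeds $D+6\eta$.

Say that $\ell$ *survives* if it produced fewer than $\Delta$ flags. Output the first clustering, in a fixed order, that consists of surviving literals and contains no flagged pair. This is post-processing, so the algorithm is private.

A flagged pair has cost greater than $D+5\eta$. Hence all literals of $y^*$ survive, and $y^*$ contains no flagged pair. An admissible output therefore exists.

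Let $\ell,\ell'$ belong to the output. If $\ell'$ was selected for $\ell$, the pair was not flagged, so its cost is at most $D+7\eta$. Otherwise $\ell$ made $\Delta$ selections, and one of them was not flagged. Since $\ell'$ was available at that time, $c_w(\ell,\ell')\le D+8\eta$. The output thus has diameter at most $\mathrm{OPT}+10\eta$. ∎

### 5.2 Proof of Theorem 7

We combine duality with reversible chains, as in Ball (1992), with entropy increments, as in Kaimanovich and Vershik (1983). The following lemma uses the forward and backward martingales of Naor et al. (2006).

**Lemma 3.** Let $(X_j)$ be a stationary reversible Markov chain on a finite subset of $\mathbb R^m$, with $\|X_{j+1}-X_j\|_\infty\le1$. For $j\ge1$ and $r>0$,
$$\mathbb P[\|X_j-X_0\|_\infty>r+1]\le4m\,e^{-r^2/(2j)}.$$

*Proof.* Let $g$ be a coordinate function, and put $b(x)=\mathbb E[g(X_1)-g(X_0)\mid X_0=x]$. Then $|b|\le1$. Define
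$$M=\sum_{i=0}^{j-1}\big(g(X_{i+1})-g(X_i)-b(X_i)\big),\qquad M'=\sum_{i=1}^{j}\big(g(X_{i-1})-g(X_i)-b(X_i)\big).$$
The first sum is a martingale in forward time. By reversibility, the second is a martingale in backward time. Conditionally, each increment lies in an interval of length two. By the Azuma–Hoeffding inequality, each sum exceeds $r$ in absolute value with probability at most $2e^{-r^2/(2j)}$. Finally,
$$2\big(g(X_j)-g(X_0)\big)=M-M'+b(X_0)-b(X_j).$$
A union bound over the coordinates concludes. ∎

Set
$$\beta=0.01,\quad T=\frac{4(1+\ln N)}\kappa,\quad j_0=\lceil T\ln(8/\beta)\rceil,\quad\alpha=1+\sqrt{2j_0\ln(32m/\beta)}.$$
A mechanism is a family $q=(q_w)$ of output laws. Let $e_w(q)$ be the mass that $q_w$ places outside $\{f(\tilde w):\|\tilde w-w\|_\infty\le\alpha\}$. For $w\sim w'$, including $w=w'$, put
$$L_{w,w'}(q)=\frac{\mathrm{KL}(q_w\|q_{w'})+\mathrm{KL}(q_{w'}\|q_w)}\kappa+\frac{e_w(q)+e_{w'}(q)}\beta .$$
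It suffices to find $q$ with all these losses at most one.

**Duality.** Each loss is convex and lower semicontinuous. The product of the output simplices is compact. By the finite intersection property, we may restrict to a finite set $\mathcal X$ of inputs.

Consider the real vectors, indexed by the ordered neighboring pairs in $\mathcal X$, that dominate $L(q)$ for some $q$. They form a nonempty, closed, convex and upward-closed subset of the nonnegative orthant. If this set misses the all-ones vector, strict separation gives a probability measure $\nu$ on pairs whose inner product with the set is bounded below by a number greater than one.

After a small perturbation, $\nu$ has full support, and then $\mathbb E_\nu L(q)>1$ for every $q$. Since the losses are symmetric, we may also take $\nu$ symmetric. We now construct $q$ with $\mathbb E_\nu L(q)\le1$.

**The mechanism for $\nu$.** Let $(X_j)$ be the stationary reversible chain with $(X_0,X_1)\sim\nu$. Let $q^j_w$ be the law of $f(X_j)$ given $X_0=w$. With $\gamma=e^{-1/T}$, define
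$$q_w=(1-\gamma)\sum_{j\ge0}\gamma^jq^j_w .$$
This runs the chain for a geometric number of steps and then applies $f$. That number is at least $j_0$ with probability at most $\beta/8$. Lemma 3 therefore gives $\mathbb E\,e_{X_0}(q)\le\beta/4$.

Let $h_j$ be the expected Shannon entropy of $q^j_{X_0}$, so $0\le h_j\le\ln N$. Since $q^{j+1}_{X_0}=\mathbb E[q^j_{X_1}\mid X_0]$, stationarity gives
$$\mathbb E\,\mathrm{KL}(q^j_{X_1}\|q^{j+1}_{X_0})=h_{j+1}-h_j\ge0 .$$
Also, $q_w\ge\gamma(1-\gamma)\sum_j\gamma^jq_w^{j+1}$ pointwise. By joint convexity of the divergence,
$$\mathbb E\,\mathrm{KL}(q_{X_1}\|q_{X_0})\le\ln\frac1\gamma+(1-\gamma)\sum_j\gamma^j(h_{j+1}-h_j)\le\frac{1+\ln N}T=\frac\kappa4 .$$
By symmetry, $\mathbb E_\nu L(q)\le1$. This contradiction proves both properties.

**Privacy.** The function $\phi(t)=t\ln t-t+1$ is nonnegative and convex, with $\phi'(e^\epsilon)=\epsilon$. Hence $\phi(t)\ge\epsilon(t-e^\epsilon)_+$, and
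$$\sum_y\big(q_w(y)-e^\epsilon q_{w'}(y)\big)_+\le\epsilon^{-1}\,\mathrm{KL}(q_w\|q_{w'})\le\kappa/\epsilon .$$
For $\kappa=\epsilon\delta$, this is $(\epsilon,\delta)$-privacy. ∎

## 6 Proofs regarding the lower bounds

Square-root lower bounds in privacy usually come from fingerprinting (Bun, Ullman and Vadhan, 2014). We instead use product test functions, as Alon and Klartag (2009) do for partitions of the torus.

### 6.1 An overlap lemma

For positions $z\in\mathbb R^V$, let $w_z(u,v)=|z_u-z_v|/2$. If $\|z-z'\|_\infty\le1$, then $w_z\sim w_{z'}$.

**Lemma 4.** Let $(z,z')$ be a finitely supported exchangeable pair with $\|z-z'\|_\infty\le1$. Suppose that some clusterings are declared *good* for each position vector. For each clustering $y$ and each sign, let $B_y^\pm$ be a set of position vectors, and let $\Psi_y^\pm\ge0$ be positive on that set. Assume:

- if $y$ is good for both $z$ and $z'$, then both lie in $B_y^+$ or both lie in $B_y^-$;
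- $\mathbb E[\Psi_y^\pm(z')\mid z]\le\Psi_y^\pm(z)/20$ whenever $z\in B_y^\pm$.

Then no $(\epsilon,\delta)$-private algorithm, run on $w_z$, outputs a good clustering with overall probability at least $0.89$.

*Proof.* Let $q_z$ be the output law, and put $o(y)=\min\{q_z(y),q_{z'}(y)\}$. Privacy gives $\sum_y\min\{q_z(y),e^\epsilon q_{z'}(y)\}\ge1-\delta$. Hence
$$\sum_yo(y)\ge e^{-\epsilon}(1-\delta)>0.33 .$$
If the success probability were at least $0.89$, the clusterings good for both inputs would contribute more than $0.33-2(0.11)=0.11$ in expectation.

Fix a sign and omit it from the notation. For $z,z'\in B_y$, the inequality of arithmetic and geometric means gives
$$o(y)\le\frac12\left(q_z(y)\frac{\Psi_y(z')}{\Psi_y(z)}+q_{z'}(y)\frac{\Psi_y(z)}{\Psi_y(z')}\right).$$
By exchangeability,
$$\mathbb E\sum_{y:\,z,z'\in B_y}o(y)\le\mathbb E\sum_{y:\,z\in B_y}q_z(y)\frac{\Psi_y(z')}{\Psi_y(z)}\le\frac1{20}.$$
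The two signs together contribute at most $0.1$, a contradiction. ∎

### 6.2 Proof of Theorem 8

In both constructions, $B_y^-$ and $\Psi_y^-$ are the mirror images of $B_y^+$ and $\Psi_y^+$ under $j\mapsto L-j$.

**Radius and diameter.** Let $L=\lfloor\frac14\sqrt{n/k}\rfloor$. The claim is trivial if $L\le2$, so assume $L\ge3$.

Fix $k$ nodes at the positions $(i-\frac12)L/k$, for $i\in[k]$. Place the other nodes, called *free*, independently and uniformly in $\{0,\dots,L\}$. To obtain $z'$, each free node independently attempts a uniform step $\pm1$, and stays in place if it would leave the interval. The pair $(z,z')$ is exchangeable.

Call $y$ good if the positions in each cluster span less than $L-2$. Let $C_y$ be the set of free nodes in a cluster that has the most of them. Then $|C_y|\ge n/(2k)$. Define
$$B_y^+=\{z:z_v\ge1\text{ for all }v\in C_y\},\qquad\Psi_y^+(z)=\prod_{v\in C_y}\sin\frac{\pi z_v}{2L+1}.$$
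If $y$ is good for $z$, then $C_y$ avoids $\{0,1\}$ or avoids $\{L-1,L\}$. This gives the first condition of Lemma 4.

The sine factor takes the same value at $L$ and at $L+1$. So from every position $j\ge1$, a step multiplies it in expectation by
$$\cos\frac\pi{2L+1}\le e^{-1/(2L^2)}.$$
The expected ratio for $\Psi_y^+$ is at most $e^{-n/(4kL^2)}\le e^{-4}<1/20$. This is the second condition.

The optimal diameter is at most $L/(2k)$, and the optimal radius is at most $L/(4k)$. A cluster spanning length $s$ has diameter $s/2$ and radius at least $s/4$. For either objective, cost at most $\rho\,\mathrm{OPT}+\alpha$ thus forces every span to be at most $\rho L/k+4\alpha$.

By Lemma 4, this quantity must be at least $L-2$. Hence $4\alpha\ge(1-\rho/k)L-2$, which implies part 1.

**Finite $p$.** Set
$$a=\frac1{1000k(4\rho)^p},\qquad L=\Big\lfloor\sqrt{an/(15k)}\Big\rfloor .$$
If $L\le1$, the claim is trivial for a small enough $c_{k,p}$. Assume $L\ge2$.

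Consider the following chain on $\{0,\dots,L\}$. From an interior position, it takes a uniform step $\pm1$. From an endpoint, it steps inward with probability $a/L$ and otherwise stays. The chain is reversible. By detailed balance, each interior position has stationary mass at most $a/L$. Let $(z,z')$ consist of $n$ independent stationary steps.

Let $C_y$ be a largest cluster of $y$. Let $B_y^+$ be the set of $z$ for which at least $4/5$ of $C_y$ is at position $L$. Call $y$ good for $z$ if $z\in B_y^+\cup B_y^-$. No node moves between the endpoints in one step, so the first condition of Lemma 4 holds.

Take
$$\Psi_y^+(z)=\prod_{v\in C_y}(1+z_v/L).$$
In expectation, a step multiplies a factor by $1$ in the interior, by $1-a/(2L^2)$ at $L$, and by $1+a/L^2$ at $0$. On $B_y^+$, the expected ratio is therefore at most
$$\exp\Big(-\frac{a|C_y|}{L^2}\Big(\frac25-\frac15\Big)\Big)\le\exp\Big(-\frac{an}{5kL^2}\Big)\le e^{-3}<\frac1{20}.$$

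Suppose an algorithm has ratio $\rho$ and error $\alpha\le\frac L8(10k)^{-1/p}$. By Markov's inequality, with probability at least $0.99$ there are at most $100an\le n/(10k)$ interior nodes. In that case, centers at the occupied endpoints give $\mathrm{OPT}\le\frac L2(100a)^{1/p}$. With probability at least $0.89$, this event holds and the output has cost at most
$$\rho\,\frac L2(100a)^{1/p}+\alpha\le\frac L4(10k)^{-1/p}.$$

The center of $C_y$ is at distance at least $L/4$, in the metric $w_z$, from one of the endpoints. The cost bound allows at most $n/(10k)$ nodes of $C_y$ at that endpoint. Since $|C_y|\ge n/k$, at least $4/5$ of $C_y$ is at the other endpoint. The output is thus good, contradicting Lemma 4.

Therefore $\alpha^*(\rho)\ge\frac L8(10k)^{-1/p}$, which proves part 2. ∎
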